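# The Optimal Price of Adversarial Robustness for Flow-Based Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow-based generative models provide exact likelihood scores, but a small perturbation of the input can lower these scores sharply. Pope, Balaji and Feizi proved that adversarial training defends a linear flow against $\ell_2$ attacks on spherical Gaussian data, at a cost in clean likelihood. We prove the same guarantee for every log-concave data distribution and every compact set of perturbations, and we determine its smallest possible cost over all density models. Let $H$ be the optimal excess loss of adversarial training. Keeping the drop in log-likelihood at most $\Delta$ with probability $1-\gamma$ costs $(1-\gamma)(H-\Delta)_+$, up to an error that is sublinear in the dimension $n$. Hybrid adversarial training followed by one clipping step attains this cost. For Gaussian data the error has optimal order. In the original spherical setting we also find the order of the cost at every attack radius, and its exact constant for weak and for strong attacks. With all other parameters fixed, the optimal cost is $\Theta(\sqrt n)$, whereas every linear flow pays $\Omega(n\log n)$.

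## 1 Introduction

Likelihood scores are used to decide whether an input resembles the training data. Pope, Balaji and Feizi [1] showed that an adversary can make a normal input look anomalous to a flow-based model. Their Theorem 3.2 gives a defense for data $\mathcal N(\mu,\sigma^2I_n)$ and $\ell_2$ attacks. After enough rounds of adversarial training, a linear flow has the following property: with probability at least $1-\gamma$ over the input, no admissible perturbation lowers the log-likelihood by more than $\Delta$. The trained model is a Gaussian with inflated variance, and they compute how much clean likelihood it loses.

This leaves two questions. Does adversarial training give such a guarantee for other data and other attacks, including the $\ell_\infty$ attacks used in practice? How much of the loss is forced by robustness, and how much by linearity? We answer both at the population level, which is also the setting of that theorem.

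Our contributions are these:

- For all log-concave data and all compact perturbation sets, we show that hybrid adversarial training followed by clipping is robust. A matching lower bound holds for every density model, whatever its architecture or training method (Theorem 3.1).
- We evaluate the optimal cost for $\ell_2$ attacks on Gaussians of arbitrary covariance and for $\ell_\infty$ attacks on spherical Gaussians.
- We give an upper bound that needs no assumption on the data density (Theorem 3.2).
- In the setting of [1], we lower the cost from order $n\log n$ to the optimal order $\sqrt n$, and we find its dependence on the radius and on $\gamma$ (Theorem 3.3).

## 2 Background

### 2.1 Flow-based generative models

A *flow* is the density of the image of a standard Gaussian vector under a smooth diffeomorphism of $\mathbb R^n$. It is *linear* if the map is affine. A *model* is any Borel function $q:\mathbb R^n\to[0,\infty)$ with integral one. Our lower bounds hold for all models. Lemma A.3 shows that, for log-concave data, flows attain our upper bounds with arbitrarily small slack in the parameters.

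The data $X$ has density $p$ and law $P$. The loss in clean log-likelihood of a model is
$$\mathrm{KL}(q)=\mathbb E\log\frac{p(X)}{q(X)}.$$
This is the natural likelihood drop of [1]. We write $|\cdot|$ for the Euclidean norm and $c,C$ for positive universal constants.

### 2.2 Adversarial attacks and robustness

Let $S\subset\mathbb R^n$ be a compact set of perturbations with $0\in S$, and put $q^-(x)=\inf_{\delta\in S}q(x+\delta)$. The strict sublevel sets of $q^-$ are analytic, so $q^-$ is Lebesgue measurable.

A point $x$ is *good* if $q^-(x)\ge e^{-\Delta}q(x)$. The model is *$(\Delta,\gamma)$-robust* if $X$ is good with probability at least $1-\gamma$. This is the conclusion of [1, Theorem 3.2], written with non-strict inequalities. The *price of robustness* is
$$D(\Delta,\gamma)=\inf\{\mathrm{KL}(q): q\text{ is }(\Delta,\gamma)\text{-robust}\}.$$

Adversarial training [2] minimizes
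$$\mathrm{Adv}(q)=\mathbb E\log\frac{p(X)}{q^-(X)},\qquad\text{with optimal value}\quad H=\inf_q\mathrm{Adv}(q).$$
Hybrid adversarial training, proposed and tested empirically in [1], weights clean and attacked samples equally. It minimizes $\mathrm{Hyb}(q)=\mathrm{KL}(q)+\mathrm{Adv}(q)$.

### 2.3 Robustness of generative models

The closest earlier result is [1, Theorem 3.2]. Condessa and Kolter [3] certify likelihood bounds for variational auto-encoders. Xie [4] studies adversarial training of Gaussian models with general covariance and relates it to the Wasserstein shrinkage estimator of [5]. For classification, Morris, Murray and Stinson [6] quantify the accuracy of robust non-parametric predictors. We know of no earlier lower bound on $D$ over all models, and of no earlier optimality guarantee for hybrid training of density models.

Several of our tools are classical. Minkowski sums of typical sets were related to entropy by Szarek and Voiculescu [7]. Covering by random translates goes back to Rogers [8]. The change of measure in Lemma A.1 is the Gaussian case of Wang's Harnack inequality [9]. Theorem 3.2 uses the shifted-grid idea of Hochbaum and Maass [10], and comparing a model with a mixture is standard in universal coding. The facts we import about log-concave measures are stated in Appendix A.1.

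## 3 Adversarial robustness of non-linear flow-based generative models

### 3.1 An optimal defense against adversarial attacks

The defense has two steps.

1. **Train.** Take any model $\hat q$ with $\mathrm{Hyb}(\hat q)\le\inf_q\mathrm{Hyb}(q)+\eta$.
2. **Clip.** Let $y$ be the least number with $P(\hat q^-\ge e^{-y})\ge1-\gamma$. Choose a Borel set $A\subset\{\hat q^-\ge e^{-y}\}$ with $P(A)=1-\gamma$. On $A$, replace $\hat q$ by $\min(\hat q,e^{\Delta-y})$. Normalize, and call the result $q_{\rm clip}$.

For $0<\beta\le1/2$ and $\ell=\log(e/\beta)$, define
$$M(\beta)=\begin{cases}\sqrt{n\ell}+\ell&\text{if $p$ is Gaussian},\\ (n\ell)^{2/3}\log^{1/3}(en)+\ell&\text{otherwise.}\end{cases}$$

**Theorem 3.1.** *Let $p$ be a log-concave density on $\mathbb R^n$, let $S\ni0$ be compact, and let $\Delta\ge0$ and $0<\gamma\le1/2$.*

*(a) The model $q_{\rm clip}$ is $(\Delta,\gamma)$-robust, and*
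$$\mathrm{KL}(q_{\rm clip})\le(1-\gamma)(H-\Delta)_++CM(\gamma)+3\eta/\gamma .$$

*(b) Every $(\Delta,\gamma)$-robust model $q$ satisfies*
$$\mathrm{KL}(q)\ge(1-\gamma)(H-\Delta)_+-CM(1/2).$$

*In particular,*
$$\big|D(\Delta,\gamma)-(1-\gamma)(H-\Delta)_+\big|\le CM(\gamma).$$

Appendix A.1 contains the proof. The error depends neither on the covariance of the data nor on the size or shape of $S$. For fixed $\gamma$ it tends to zero when likelihood is measured in bits per dimension.

The proof also shows that $\mathrm{KL}(\hat q)\le2\log2+\eta$ and $\mathrm{Adv}(\hat q)\le H+2\log2+\eta$. So hybrid training is nearly optimal on clean and attacked inputs at once, in line with the experiments of [1]. By part (b), however, a model with such a small clean loss cannot be robust when $H-\Delta$ is large. A second step is therefore necessary.

We next evaluate $H$ in two cases. The calculations are in Appendix A.2.

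#### 3.1.1 Special case: arbitrary covariance and $\ell_2$ attacks

Let $p$ be Gaussian with covariance eigenvalues $\sigma_i^2$, and let $S=\{|\delta|\le\epsilon\}$. Define $d_i>0$ by requiring that $d_i(\sigma_i+d_i)$ be independent of $i$ and that $\sum_id_i^2=\epsilon^2$. Then
$$\sum_i\log(1+d_i/\sigma_i)-C\sqrt n\;\le\; H\;\le\;\sum_i\log(1+d_i/\sigma_i).\tag{1}$$
The upper bound uses a Gaussian model of the shrinkage form in [4, 5]. For covariance $\sigma^2I_n$ the sum equals $n\log(1+\epsilon/(\sigma\sqrt n))$.

#### 3.1.2 Special case: $\ell_\infty$ attacks

Let $p=\mathcal N(\mu,\sigma^2I_n)$ and $S=[-\epsilon,\epsilon]^n$. Let $\varphi$ be the standard normal density, and let $z>0$ solve $(z+\epsilon/\sigma)\varphi(z)=\int_0^z\varphi$. Then
$$H=n\int_0^z(z^2-x^2)\varphi(x)\,dx.\tag{2}$$
For fixed $\epsilon/\sigma$, $\Delta$ and $\gamma$, the price per dimension thus converges to $1-\gamma$ times this integral.

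### 3.2 A defense for arbitrary data

Without log-concavity, one can round the log-likelihood to a grid instead of clipping it.

**Theorem 3.2.** *For every density $p$, every compact $S\ni0$ and every $0<\gamma<1$,*
$$D(0,\gamma)\le\min\Big\{\frac H\gamma,\ \frac{\mathrm{Adv}(p)^2}{8\gamma^2}\Big\}.$$

The proof is in Appendix A.3. Theorem 3.3(b) below shows that the factor $1/\gamma$ has the right order.

### 3.3 Trade-off between robustness and accuracy

We return to the setting of [1], where scaling lets us take $\mu=0$ and $\sigma=1$. When $\epsilon$ is bounded, $H$ is no larger than the error in Theorem 3.1, so a finer analysis is needed. Put
$$a=n\log\Big(1+\frac\epsilon{\sqrt n}\Big),\qquad t=\sqrt{\log\Big(1+\frac{\min(\epsilon,1)^2}{\gamma^2}\Big)},\qquad W=a+t\sqrt n .$$

**Theorem 3.3.** *Let $p=\mathcal N(0,I_n)$ and $S=\{|\delta|\le\epsilon\}$.*

*(a) There is a universal $n_0$ such that, for all $n\ge n_0$, $\epsilon>0$, $e^{-n}\le\gamma\le1/2$ and $0\le\Delta\le a/2$,*
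$$c\min(W,W^2)\le D(\Delta,\gamma)\le C\min(W,W^2).$$

*(b) Fix $0<\gamma\le1/2$, and let $n\to\infty$ with $\Delta=o(a)$. Then*
$$\frac{D(\Delta,\gamma)}a\longrightarrow\begin{cases}\dfrac{1-\gamma^2}{2\gamma}&\text{if }\epsilon\to0\text{ and }\epsilon\sqrt n\to\infty,\\[2mm] 1-\gamma&\text{if }\epsilon\to\infty.\end{cases}$$

The proof is in Appendix A.4. At $\epsilon=1$ and $\Delta=0$ we get $D\ge c\sqrt{n\log(1/\gamma)}$, while $H\le\sqrt n$. Hence the Gaussian error term in Theorem 3.1 has optimal order for $e^{-n}\le\gamma\le c$.

**Remark (linear flows).** Fix $\epsilon,\Delta>0$ and $\gamma\le1/2$. Theorem 3.3 gives $D=\Theta(\sqrt n)$. Suppose instead that a linear flow $q=\mathcal N(\nu,B^{-1})$ is robust. An attack lowers its log-likelihood at $x$ by at least $\epsilon|B(x-\nu)|$. By Anderson's inequality, $\Pr(|BX|\le\Delta/\epsilon)\ge1/2$. The median and the $L^2$ norm of a Gaussian norm are comparable, so $\operatorname{tr}B^2\le C\Delta^2/\epsilon^2$. The AM–GM inequality then gives
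$$\mathrm{KL}(q)\ge-\tfrac12\log\det B-\tfrac n2\ge\tfrac n4\log\frac{n\epsilon^2}{C\Delta^2}-\tfrac n2 .$$
In high dimension, almost all of the loss computed in [1] is therefore due to linearity.

## 4 Conclusion

For log-concave data, the optimal loss of adversarial training determines the price of a robust likelihood up to a sublinear error, and clipped hybrid training attains that price. The results concern attacks that lower the likelihood, with population losses minimized over unrestricted models. They give no bounds on sample size, network size or running time. We do not know whether the exponent $2/3$ in the non-Gaussian error can be reduced to $1/2$.

## References

[1] P. Pope, Y. Balaji, S. Feizi. Adversarial robustness of flow-based generative models. AISTATS 2020; arXiv:1911.08654.

[2] A. Madry, A. Makelov, L. Schmidt, D. Tsipras, A. Vladu. Towards deep learning models resistant to adversarial attacks. ICLR 2018.

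[3] F. Condessa, Z. Kolter. Provably robust deep generative models. arXiv:2004.10608.

[4] Y. Xie. Adversarially perturbed precision matrix estimation. arXiv:2601.06807.

[5] V. A. Nguyen, D. Kuhn, P. Mohajerin Esfahani. Distributionally robust inverse covariance estimation: the Wasserstein shrinkage estimator. Operations Research, 2022.

[6] R. Morris, R. Murray, K. Stinson. On the tradeoff between robustness and geometric accuracy in adversarial training. arXiv:2610.22955.

[7] S. Szarek, D. Voiculescu. Volumes of restricted Minkowski sums and the free analogue of the entropy power inequality. Comm. Math. Phys., 1996.

[8] C. A. Rogers. A note on coverings. Mathematika, 1957.

[9] F.-Y. Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. Probab. Theory Related Fields, 1997.

[10] D. Hochbaum, W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. J. ACM, 1985.

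[11] M. Fradelizi, M. Madiman, L. Wang. Optimal concentration of information content for log-concave densities. High Dimensional Probability VII, 2016.

[12] P. Bizeul, B. Klartag, J. Lehec. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.

[13] M. Gromov, V. Milman. A topological application of the isoperimetric inequality. Amer. J. Math., 1983.

[14] P. Bizeul. Optimal MM\* bounds for convex bodies. arXiv:2607.29458.

[15] P. Bizeul, B. Klartag. Distances between non-symmetric convex bodies: optimal bounds up to polylog factors. Preprint, 2025.

[16] B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. Ars Inveniendi Analytica, 2023.

[17] R. Greene, K. Shiohama. Diffeomorphisms and volume-preserving embeddings of noncompact manifolds. Trans. Amer. Math. Soc., 1979.

## Appendix

Throughout, we use that normalizing a function $f$ preserves its good points, and that $\mathrm{KL}(f/\int f)\le\mathbb E\log(p/f)(X)$ when $\int f\le1$.

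### A.1 Proof of Theorem 3.1

Take $p$ upper semicontinuous. Put $V=-\log p$ and $h=\mathbb EV(X)$, and let $Z\sim\mathcal N(0,I_n)$. A distribution is *isotropic* if it has mean zero and identity covariance. We use three known facts about log-concave $p$.

- **(F1)** $\operatorname{Var}V(X)\le n$, and $P(|V-h|>\tau)\le2e^{-c\min(\tau^2/n,\,\tau)}$ for $\tau>0$ [11].
- **(F2)** If $P$ is isotropic and $P(B)\ge\beta/2$, then the $r$-neighbourhood of $B$ has measure at least $1-\beta/2$ for $r=C\log(e/\beta)$. This follows from the dimension-free Poincaré inequality [12] by [13]. For the standard Gaussian, $r=C\sqrt{\log(e/\beta)}$ suffices, by Gaussian concentration.
- **(F3)** If $P$ is isotropic, then $\mathbb E\|Z\|\le C\sqrt{\log(en)}\,\mathbb E\|X\|$ for every gauge $\|\cdot\|$, symmetric or not ([14, Theorem 1.2], building on [15]).

The Gaussian case does not use [12] or [14]. In the general case, using the earlier bounds of [15, 16] instead changes only the power of $\log(en)$ in $M$.

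The main step is a covering lemma for arbitrary sets.

**Lemma A.1.** *Let $0<\beta\le1/2$, and let $A$ be a Borel set with $P(A)\ge\beta$. Some union of at most $e^{CM(\beta)}$ translates of $A$ has measure at least $1-\beta$.*

**Proof.** The claim is affine invariant, so assume that $P$ is isotropic. Let $\ell=\log(e/\beta)$. By (F1), choose $\tau=C(\sqrt{n\ell}+\ell)\ge\sqrt n$ with $P(|V-h|>\tau)\le\beta/4$. The convex body $T=\{V\le h+\tau\}$ has volume at most $e^{h+\tau}$. Fix $s>0$.

*Step 1: Gaussian noise enlarges $T$ only slightly.* We find a set $T'$ with
$$\Pr(x+sZ\in T')\ge\tfrac14\ \text{ for all }x\in T,\qquad \operatorname{Vol}T'\le e^{g}\operatorname{Vol}T,\tag{3}$$
where $g=ns^2$ in the Gaussian case and $g=Cns\sqrt{\log(en)}$ in general.

In the Gaussian case, $T$ is the centered ball of squared radius $n+2\tau$. Let $T'$ have squared radius $n+2\tau+2ns^2$. By symmetry and Markov's inequality, the event $\{\langle x,Z\rangle\le0,\ |Z|^2\le2n\}$ has probability at least $1/4$. This gives (3).

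In general, $V(0)\le h$ by Jensen's inequality, and $0$ is interior to $T$. If $\|x\|_T>\lambda\ge1$, convexity gives
$$h+\tau<V(x/\lambda)\le V(x)/\lambda+(1-1/\lambda)h.$$
Hence $\|x\|_T\le\max\{1,(V(x)-h)/\tau\}$, and $\mathbb E\|X\|_T\le2$ by (F1). By (F3) and Markov's inequality, $T'=(1+Cs\sqrt{\log(en)})\,T$ satisfies (3).

*Step 2: many points return to $A$.* Put
$$F(x)=\Pr(x+\sqrt2\,sZ\in A),\qquad\kappa=\tfrac\beta{64}e^{-2\tau-g}.$$
Let $E=\{x\in A:|V(x)-h|\le\tau,\ F(x)<\kappa\}$, and suppose that $P(E)\ge\beta/4$. Then $\operatorname{Vol}E\ge\frac\beta4e^{h-\tau}$. Let $\varphi_s$ be the density of $sZ$. Cauchy–Schwarz and (3) give
$$\kappa\operatorname{Vol}E>\int_EF\ge\int(\mathbf 1_E*\varphi_s)^2\ge\frac{\big(\int_{T'}\mathbf 1_E*\varphi_s\big)^2}{\operatorname{Vol}T'}\ge\frac{(\operatorname{Vol}E)^2}{16\,e^{h+\tau+g}}\ge\kappa\operatorname{Vol}E.$$
This is a contradiction. So $P(E)<\beta/4$, and $P(F\ge\kappa)\ge\beta/2$.

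*Step 3: most points reach $A$.* Cauchy–Schwarz, applied to the likelihood ratio of two shifted Gaussians, gives
$$F(x)^2\le F(x')\,e^{|x-x'|^2/(2s^2)}.$$
By (F2), $F\ge\kappa':=\kappa^2e^{-r^2/(2s^2)}$ on a set of measure at least $1-\beta/2$.

Take $N=\lceil\log(2/\beta)/\kappa'\rceil$ independent translates $A-\sqrt2\,sZ_i$. The expected uncovered mass is $\mathbb E(1-F(X))^N\le\beta$, so some choice of translates covers mass $1-\beta$. Moreover,
$$\log N\le C(\tau+g+r^2/s^2).$$
Choose $s^2=\sqrt{\ell/n}$ in the Gaussian case and $s^3=\ell^2/(n\sqrt{\log(en)})$ in general. Then $\log N\le CM(\beta)$. ∎

For $0<\beta<1$, define
$$v(\beta)=\inf\{\log\operatorname{Vol}(A+S):A\text{ compact},\ P(A)\ge\beta\}.$$
This function is nondecreasing, and it is finite because $p$ is bounded and $0\in S$. Write $v_0=v(1/2)$ and $M_0=M(1/2)$. Adding $S$ commutes with unions and translations, so Lemma A.1 gives $v(1-\beta)\le v(\beta)+CM(\beta)$. Therefore
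$$v_0-CM(\beta)\le v(\beta)\le v(1-\beta)\le v_0+CM(\beta)\qquad(0<\beta\le\tfrac12).\tag{4}$$

**Lemma A.2.** *For every model $q$, the variable $Y_q=-\log q^-(X)$ satisfies $\mathbb E(v_0-Y_q)_+\le CM_0$. Moreover, $|H+h-v_0|\le CM_0$.*

**Proof.** Suppose that $\Pr(Y_q\le y)>\beta$. Choose a compact $A\subset\{q^-\ge e^{-y}\}$ with $P(A)\ge\beta$. Then $q\ge e^{-y}$ on $A+S$, so $v(\beta)\le y$. Thus the upper quantile function of $Y_q$ is at least $v$. By (4),
$$\mathbb E(v_0-Y_q)_+\le C\int_0^{1/2}M(\beta)\,d\beta\le CM_0 .$$
Since $\mathbb EY_q=h+\mathrm{Adv}(q)$, this also gives $H+h\ge v_0-CM_0$.

Conversely, for $j\ge1$ choose a compact $A_j$ with $P(A_j)\ge1-2^{-j}$ and $\log\operatorname{Vol}(A_j+S)\le v_0+CM(2^{-j})$. Let $q$ be the mixture of the uniform densities on the sets $A_j+S$, with weights $2^{-j}$. Let $J$ be the first index with $X\in A_J$. Then $\Pr(J=j)\le2^{1-j}$ and
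$$Y_q\le v_0+CM(2^{-J})+J\log2.$$
Taking expectations gives $H+h\le v_0+CM_0$. ∎

**Proof of part (b).** We may assume that $H>\Delta$ and $\mathrm{KL}(q)<\infty$. Let $G$ be the good set. Since $\log(p/q)\ge-q/p$, the complement of $G$ contributes at least $-1$ to $\mathrm{KL}(q)$. On $G$,
$$\log(p/q)\ge Y_q-\Delta-V\ge(v_0-h-\Delta)-(v_0-Y_q)_+-|V-h|.$$
Lemma A.2 and (F1) give $\mathrm{KL}(q)\ge P(G)(H-\Delta)-CM_0$, and $P(G)\ge1-\gamma$. ∎

**Proof of part (a).** Let $f$ be the clipped function before normalization. For $x\in A$ and $\delta\in S$ we have $f(x)\le e^{\Delta-y}$ and $f(x+\delta)\ge e^{-y}$. Hence $q_{\rm clip}$ is robust.

For every model $q$ we have $\mathrm{Hyb}((p+q)/2)\le\mathrm{Adv}(q)+2\log2$. So $\mathrm{Hyb}(\hat q)\le H+2\log2+\eta$. Since $\mathrm{Adv}(\hat q)\ge H$ and $\mathrm{KL}(\hat q)\ge0$,
$$\mathrm{KL}(\hat q)\le2\log2+\eta,\qquad \mathrm{Adv}(\hat q)\le H+2\log2+\eta.\tag{5}$$

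Next we bound $y$. By (4), there is a compact $B$ with $P(B)\ge1-\gamma/2$ and $\log\operatorname{Vol}(B+S)\le v_1:=v_0+CM(\gamma)$. Put
$$q'=(1-\gamma)\hat q+\gamma\,\mathrm{Unif}(B+S),\qquad d=y-v_1-\log(1/\gamma),$$
and suppose that $d>0$. Passing from $\hat q$ to $q'$ raises the clean loss and the attacked loss at any point by at most $-\log(1-\gamma)\le2\gamma$ each. On the event $\{Y_{\hat q}\ge y,\ X\in B\}$ it lowers the attacked loss by at least $d$. By the minimality of $y$, this event has probability at least $\gamma/2$. Hence
$$-\eta\le\mathrm{Hyb}(q')-\mathrm{Hyb}(\hat q)\le4\gamma-\gamma d/2.$$
So $d\le8+2\eta/\gamma$ in all cases, and Lemma A.2 gives
$$y\le h+H+CM(\gamma)+2\eta/\gamma.\tag{6}$$

Finally, $\log\hat q\le(\log(\hat q/p))_++|V-h|-h$, and $\mathbb E(\log(\hat q/p))_+\le\mathbb E(\hat q/p)\le1$. Therefore
$$\begin{aligned}\mathrm{KL}(q_{\rm clip})&\le\mathrm{KL}(\hat q)+\mathbb E\big[(\log\hat q(X)+y-\Delta)_+;\,X\in A\big]\\&\le\mathrm{KL}(\hat q)+(1-\gamma)(y-h-\Delta)_++\sqrt n+1 .\end{aligned}$$
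Inserting (5) and (6) completes the proof. ∎

The last lemma transfers upper bounds from models to flows.

**Lemma A.3.** *Let $p$ be log-concave, and let $q$ be $(\Delta,\gamma)$-robust with $\mathrm{KL}(q)<\infty$. For all $\Delta'>\Delta$, $\gamma'>\gamma$ and $\zeta>0$, some flow is $(\Delta',\gamma')$-robust and has clean loss at most $\mathrm{KL}(q)+\zeta$.*

**Proof.** Fix $\theta>0$, and let $\varphi_1$ be the density of $Z$. Both $\log(p/q)$ and $\log(p/(\theta\varphi_1))$ are $P$-integrable. By Lusin's theorem, there is a compact $K$ such that $q|_K$ is continuous, $P(K^c)\le\theta$, and
$$\int_{K^c}\big(|\log(p/q)|+|\log(p/(\theta\varphi_1))|\big)\,dP\le\theta.$$
Choose a compact set $A\subset K$ of good points with $P(A)\ge1-\gamma-2\theta$. With the convention $\max\emptyset=0$, put
$$g(x')=\max\Big\{q(x')\mathbf 1_K(x'),\ e^{-\Delta}\max_{x\in A,\ x'-x\in S}q(x)\Big\}.$$
This function is bounded, upper semicontinuous and compactly supported, and $g\le q$. So there is a smooth $\tilde g\ge g$ with $\int(\tilde g-g)\le\theta$.

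Let $f=\tilde g+\theta\varphi_1$. Then $\int(f-q)_+\le2\theta$ and $\mathrm{KL}(f/\int f)\le\mathrm{KL}(q)+3\theta$. Every $x\in A$ with $f(x)\le e^{\Delta'-\Delta}q(x)$ is good for $f$ at level $\Delta'$. The set $\{f>e^{\Delta'-\Delta}q\}$ has $q$-mass at most $2\theta/(e^{\Delta'-\Delta}-1)$. Its $P$-mass tends to zero with $\theta$, because $P$ is absolutely continuous with respect to $q$. So $f/\int f$ has the required properties for small $\theta$.

By the Greene–Shiohama extension of Moser's theorem [17], any two smooth positive probability densities on $\mathbb R^n$ are related by a smooth diffeomorphism. Hence $f/\int f$ is a flow. ∎

### A.2 Proofs of the special cases

**Proof of (1).** Center the data and diagonalize its covariance. Let $\rho=d_i(\sigma_i+d_i)$, and let $H_2$ be the sum in (1). For $|\delta|\le\epsilon$, Cauchy–Schwarz gives
$$\sum_i\frac{(x_i+\delta_i)^2}{(\sigma_i+d_i)^2}\le\sum_i\frac{x_i^2}{\sigma_i(\sigma_i+d_i)}+\frac{\epsilon^2}\rho .$$
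Since $\epsilon^2/\rho=\sum_id_i/(\sigma_i+d_i)$, the right side has expectation $n$. So the centered Gaussian with variances $(\sigma_i+d_i)^2$ has $\mathrm{Adv}\le H_2$.

For the lower bound, let $\Lambda=\operatorname{diag}(1+d_i/\sigma_i)$ and $\xi=|\Lambda X-X|^2-\epsilon^2$. The variable $\xi$ has the law of $\sum_id_i^2(Z_i^2-1)$, so $\mathbb E\xi=0$ and $\mathbb E\xi^4\le15(\mathbb E\xi^2)^2$. By Cauchy–Schwarz and Hölder,
$$\Pr(\xi\le0)\ge\frac{(\mathbb E|\xi|)^2}{4\,\mathbb E\xi^2}\ge\frac1{60}.$$
Let $A$ be compact with $P(A)\ge119/120$. The set $A'=\{x\in A:|\Lambda x-x|\le\epsilon\}$ has measure at least $1/120$, so $\operatorname{Vol}A'\ge e^{h-C\sqrt n}$ by (F1). Since $\Lambda A'\subset A+S$, we get $v(119/120)\ge h+H_2-C\sqrt n$. Now apply (4) and Lemma A.2. ∎

**Proof of (2).** Take $\mu=0$ and $\sigma=1$. The function $z\mapsto\int_0^z(\varphi(x)/\varphi(z)-1)\,dx$ increases from $0$ to $\infty$, so $z$ is well defined. Put
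$$q_1(x)=\varphi(\max(z,|x|-\epsilon)).$$
This is a density on $\mathbb R$, and $q_1^-(x)=\varphi(\max(z,|x|))$.

Let $\Gamma$ be the odd map with $\Gamma'=\varphi/q_1^-$. The difference $\Gamma(x)-x$ increases from $0$ to $\epsilon$ on $[0,z]$ and equals $\epsilon$ afterwards. Thus $q_1\circ\Gamma=q_1^-$, and $\Gamma$ pushes $\varphi$ forward to $q_1$.

Apply $\Gamma$ in each coordinate, and let $q_*=q_1^{\otimes n}$. For every model $q$, Gibbs' inequality gives
$$\mathbb E[-\log q^-(X)]\ge\mathbb E[-\log q(\Gamma X)]\ge\mathbb E[-\log q_*(\Gamma X)]=\mathbb E[-\log q_*^-(X)].$$
Hence $H=\mathrm{Adv}(q_*)=\frac n2\mathbb E(z^2-Z_1^2)_+$. ∎

### A.3 Proof of Theorem 3.2

Let $q$ be a model with $\mathrm{Adv}(q)<\infty$, and put $w=(\mathrm{Adv}(q)-\mathrm{KL}(q))/\gamma$. If $w=0$, then $q$ is already $(0,\gamma)$-robust. Otherwise, for $\theta\in[0,1]$ define
$$\log f_\theta=w\big(\lfloor w^{-1}\log q+\theta\rfloor-\theta\big),$$
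with $f_\theta=0$ where $q=0$. Then $e^{-w}q\le f_\theta\le q$.

Rounding is monotone. So $x$ is good for $f_\theta$ at level $\Delta=0$ whenever $\log q(x)$ and $\log q^-(x)$ round to the same value. For uniform $\theta$, this fails with probability at most $w^{-1}\log(q(x)/q^-(x))$, whose mean under $P$ is $\gamma$. Some $\theta$ therefore gives a $(0,\gamma)$-robust model. Its clean loss is at most $\mathrm{KL}(q)+w\le\mathrm{Adv}(q)/\gamma$, which proves the first bound.

For the second bound, take $q=p$. The variable $\xi=\log(f_\theta/p)(X)$ lies in $[-w,0]$. The clean loss of the normalized model is $\log\mathbb Ee^\xi-\mathbb E\xi$, which is at most $w^2/8$ by Hoeffding's lemma. ∎

### A.4 Proof of Theorem 3.3

Let $\chi$ be the density of $|X|$, with mode $r_0=\sqrt{n-1}$. Since $(\log\chi)'(r)=(r_0^2-r^2)/r$,
$$e^{-(r-r_0)^2}\le\chi(r)/\chi(r_0)\le e^{-(r-r_0)^2/2}\qquad(r\ge r_0).\tag{7}$$
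Integrating the left inequality gives $\chi(r_0)\le2$, so $\int|\chi'|\le4$. We also have
$$\mathbb E(|X|-\sqrt n)^2\le\mathbb E(|X|^2-n)^2/n=2.$$
Hence the shell $\Omega=\{x:||x|-\sqrt n|\le4\}$ has measure at least $7/8$.

Let $T_Lx=x+Lx/|x|$. By (7) and unimodality, $\chi(r)\le e^{(5+L)^2}\chi(r+L)$ for $r\le\sqrt n+4$. So for every $g\ge0$,
$$\mathbb E[g(T_LX);\,X\in\Omega]\le e^{(5+L)^2}\,\mathbb Eg(X).\tag{8}$$
In part (a), the assumption $\gamma\ge e^{-n}$ gives $t\le2\sqrt n$.

**Part (a), lower bound.** Let $q$ be robust, with $\mathrm{KL}(q)<\infty$. We first show that $q$ must withstand several attacks in succession. Put
$$c_1=e^{-50}/8,\qquad k=1+\lfloor c_1t/\epsilon\rfloor,\qquad L=k\epsilon,\qquad b=n\log(1+L/\sqrt n).$$
Let $E$ be the set of $x\in\Omega$ such that $T_{j\epsilon}x$ is good for all $0\le j<k$. We have
$$\gamma/\epsilon\le(e^{t^2}-1)^{-1/2}\le t^{-1}e^{-t^2/4}.$$
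Applying (8) for $1\le j<k$ gives
$$P(E)\ge\tfrac78-\gamma-(k-1)\gamma\,e^{(5+c_1t)^2}\ge\tfrac38-c_1e^{50+2c_1^2t^2-t^2/4}\ge\tfrac14 .$$

Since $L\ge\max(\epsilon,c_1t)$ and $t\le2\sqrt n$, we have $b\ge cW$. If $k=1$, then $ka=b$. If $k\ge2$, then $L\le2c_1t\le4c_1\sqrt n$, so $ka\le L\sqrt n\le1.2\,b$. In both cases $k\Delta\le0.6\,b$, and so
$$q(T_Lx)\ge e^{-0.6b}q(x)\qquad(x\in E).\tag{9}$$

Suppose that $b\ge20$. By concavity of the logarithm, for $n\ge n_0$ the Jacobian $(1+L/|x|)^{n-1}$ of $T_L$ is at least $e^{0.9b}$ on $\Omega$. Then (9) gives $1\ge\int_{T_LE}q\ge e^{0.3b}\int_Eq$. The data processing inequality yields
$$\mathrm{KL}(q)\ge0.3\,b\,P(E)-\log2\ge cb.$$

Suppose that $b<20$. Then $L\le1$ for $n\ge n_0$. Put $u=\log(q/p)$ and $\psi(u)=e^u-1-u\ge0$, so that $\mathrm{KL}(q)=\mathbb E\psi(u(X))$. By (9), for almost every $x\in E$,
$$u(T_Lx)-u(x)\ge L|x|-0.6\,b\ge0.3\,b.$$
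Hence $\psi(u(x))+\psi(u(T_Lx))\ge cb^2$ on $E$. Integrating and using (8) gives $(1+e^{36})\mathrm{KL}(q)\ge cb^2/4$.

In both cases $\mathrm{KL}(q)\ge c\min(W,W^2)$.

**Part (a), upper bound.** It suffices to take $\Delta=0$. There are three cases, and $W\ge1$ in the last two.

*Case $\epsilon\le\gamma$.* Here $t\ge c\epsilon/\gamma$, and $H\le\mathrm{Adv}(p)=\epsilon\mathbb E|X|+\epsilon^2/2\le2\epsilon\sqrt n$. Apply Theorem 3.2.

*Case $\epsilon\ge1$.* Here $M(\gamma)\le Ct\sqrt n$, and $H\le a$ by (1). Apply Theorem 3.1.

*Case $\gamma<\epsilon<1$.* Here $t^2\ge\log2$. Let $R(x)$ be the least of the radii $r_0+6jt$, $j\ge1$, that is at least $|x|$. Put $f(x)=(2\pi)^{-n/2}e^{-R(x)^2/2}\le p(x)$. Every $x$ with $R(x)-|x|\ge\epsilon$ is good. Since $6jt-\epsilon\ge4jt$, (7) bounds the mass of the other points by
$$2\epsilon\sum_{j\ge1}e^{-8j^2t^2}\le\epsilon\,e^{-t^2/2}\le\gamma.$$
Also $R(x)-|x|\le6t+||x|-\sqrt n|$. By Cauchy–Schwarz, the clean loss is at most $\frac12\mathbb E(R(X)^2-|X|^2)\le Ct\sqrt n$. This completes part (a).

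**Part (b), strong attacks.** If $\epsilon\to\infty$, then $a/\sqrt n\to\infty$. The limit follows from Theorem 3.1 and (1).

From now on $\epsilon\to0$ and $a\sim\epsilon\sqrt n\to\infty$.

**Part (b), weak attacks, upper bound.** Fix $0<\gamma'<\gamma$, and put $d=\epsilon/\gamma'$. Let $R(x)$ be the least multiple of $d$ that is at least $|x|$. Define
$$f(x)=\begin{cases}(2\pi)^{-n/2}e^{-R(x)^2/2}&\text{if }R(x)-|x|\ge\epsilon,\\ p(x)&\text{otherwise.}\end{cases}$$
Then $f\le p$. Points of the first kind are good at level $\Delta=0$, because $R(x+\delta)\le R(x)$ for $|\delta|\le\epsilon$.

Since $\int|\chi'|\le4$, the variable $U=(R(X)-|X|)/d$ has density $1+O(d)$ on $[0,1]$. The failure probability is thus at most $\gamma'+o(1)$, which is below $\gamma$ for large $n$. The clean loss is at most
$$\mathbb E\big[d\,U\,(|X|+d);\,U\ge\gamma'\big]=(1+o(1))\,a\,\frac{1-\gamma'^2}{2\gamma'} .$$
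Let $\gamma'\uparrow\gamma$.

**Part (b), weak attacks, lower bound.** For each $n$, let $q$ be a robust model with finite clean loss, and put $w=a^{-1}\log(p/q)$. Fix integers $m,J\ge1$. Define
$$X_i=T_{i\epsilon/m}X,\qquad w_i=w(X_i)\qquad(1\le i\le J+m).$$
Since $\int|\chi'|\le4$ and $\epsilon\to0$, the law of each $X_i$ is within $o(1)$ of $P$ in total variation.

Markov's inequality gives $P(w<-a^{-1/2})\le e^{-\sqrt a}$. So, with probability $1-o(1)$, all the $w_i$ are finite and at least $-a^{-1/2}$, and $||X|-\sqrt n|\le n^{1/4}$. On this event, whenever $X_i$ is good,
$$w_i\ge w_j+\frac{j-i}m-o(1)\qquad(0\le j-i\le m),\tag{10}$$
with a deterministic error term.

Let $N$ be the number of indices $i\le J$ with $X_i$ good. Split these indices into maximal groups in which successive members differ by at most $m$. Let the group sizes be $N_1,\dots,N_k$. At least $m$ bad indices separate two successive groups, so $km\le J-N+m$.

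Let $i$ belong to a group with last member $i^*$. Apply (10) along the group, and then once more from $i^*$ to $i^*+m$. This gives $w_i\ge1+(i^*-i)/m-o(1)$. With $\bar w=\min(w_+,J+1)$, summation and Cauchy–Schwarz give
$$\sum_{i=1}^J\bar w(X_i)\ge N+\sum_{l=1}^k\frac{N_l(N_l-1)}{2m}-o(1)\ge N+\frac{N^2}{2(J-N+m)}-\frac J{2m}-o(1).$$

The function $\Psi(x)=x+x^2/(2(1-x+m/J))$ is bounded, increasing and convex on $[0,1]$. Also $\mathbb EN/J\ge1-\gamma-o(1)$. Divide by $J$ and take expectations. Since $\bar w$ is bounded, the total variation estimate and Jensen's inequality give
$$\mathbb E\bar w(X)\ge\Psi(1-\gamma)-\frac1{2m}-o(1).$$

Finally, $\mathrm{KL}(q)\ge a\,\mathbb Ew_+(X)-1$, because $\mathbb E(\log(q/p))_+\le1$. Let $n\to\infty$, then $J\to\infty$, and then $m\to\infty$. We obtain
$$\liminf_{n\to\infty}\frac{D(\Delta,\gamma)}a\ge(1-\gamma)+\frac{(1-\gamma)^2}{2\gamma}=\frac{1-\gamma^2}{2\gamma}.\qquad∎$$
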